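# Vault-Aggregate: Breaking the Quadratic Aggregation Barrier Against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation lets a server add up the models of $N$ users without seeing any one of them. Turbo-Aggregate and its successors reduce its overhead from quadratic to nearly linear in $N$ by entrusting secrets to small random groups. They fail against an adaptive adversary, who looks at the groups before choosing whom to corrupt or disconnect. We present Vault-Aggregate, which has overhead $N\,\mathrm{polylog}\,N$, up to factors depending on the model size and the security parameter, against such an adversary. The adversary is honest but curious, colludes with the server, and sees all traffic. It adaptively corrupts $\gamma N$ users and drops $pN$ users. The protocol needs no trusted setup, erasure or hidden channels. It works for all $\gamma+p<1$ under the decisional Diffie–Hellman assumption, and it extends from sums to general circuits. We also determine when the quadratic barrier can be broken at all. For $\gamma>0$ and $2\gamma+p<1$, with ideal private links between all users, adaptively private aggregation using $o(N^2)$ links is possible if and only if key agreement exists. The main tool is an information-theoretic protocol that samples a secret random Reed–Solomon codeword at polylogarithmic cost per user.

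## I. Introduction

In federated learning, many users train a common model while their data stays on their devices [1]. Individual model updates reveal a great deal about that data, so the updates are combined by a *secure aggregation* protocol, which shows the server only their sum. The protocol of Bonawitz et al. [2] tolerates a constant fraction of colluding and dropped users. It sets up a mask for every pair of users, and so its overhead is quadratic in $N$.

So, Güler and Avestimehr [3] reduced the overhead to $O(N\log N)$. Their protocol, Turbo-Aggregate, splits the users into random groups of logarithmic size and passes Lagrange-coded shares from each group to the next. Other scalable protocols use random neighborhoods or random committees [4]–[6].

This saving requires that the colluding and dropped users be independent of the random groups. The server, however, knows the groups. In Turbo-Aggregate, it learns all the models of one group by corrupting half of the next, and disconnecting a majority of any one group stops the protocol. Both attacks involve only $O(\log N)$ users.

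The difficulty appears to be inherent. In a subquadratic protocol, most users have few partners. An adversary who watches the traffic can corrupt all the partners of its target and, if nothing is erased, read all their keys. It seems that a protocol must either be quadratic or hide who talks to whom.

We show that this reasoning is correct exactly when key agreement does not exist. Our protocol, Vault-Aggregate, has four main properties.

1. Each user's communication and computation grow polylogarithmically in $N$, and the server's grow nearly linearly.
2. It tolerates $pN$ dropouts chosen adaptively, and every surviving user is included in the sum.
3. It protects every uncorrupted user against $\gamma N$ adaptive corruptions, even a user whose partners are all corrupted. The communication graph is fixed and public.
4. It can be based on any key agreement protocol when $2\gamma+p<1$, and this assumption is necessary.

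The protocol makes the users emulate one extra party, the *vault*. The vault cannot be corrupted or dropped, but everything it sends or receives is public. Each user agrees on a key with the vault and sends it an encrypted model. The vault decrypts the models and announces their sum. A user's secret is therefore held by the population as a whole, and not by that user's partners.

The emulation has three components. First, fixed small groups store field elements; the adversary can spoil only a small fraction of these groups. Second, a recursive procedure samples a random polynomial of degree $\Theta(N)$ across the groups, and confines the damage done by spoiled groups to few evaluation points. This is the main technical step. Third, these polynomials serve as masks for computation on Lagrange-coded data.

The results are asymptotic. The polylogarithmic factors are large, the protocol takes many rounds, and all parties are assumed to follow it until they drop.

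## II. Related Work

Protocols based on sparse graphs or committees [3]–[6] need those graphs or committees to contain enough honest users, which an adaptive adversary can prevent. Information-theoretic protocols with worst-case guarantees use keys from a trusted party [7] or quadratically many links [8]. Sun [9] determines the optimal communication rate of secure summation for long inputs, where the number of links is not a concern. Chor and Kushilevitz [10] showed that unconditionally $T$-private summation takes $\lceil N(T+1)/2\rceil$ messages. Our converse is a computational version of their isolation argument.

In multiparty computation, Damgård, Ishai and Krøigaard [11] obtain polylogarithmic overhead per gate, with an additive term at least quadratic in $N$. Quorum protocols [12] avoid that term against static adversaries. Adaptive security with few partners per party is obtained in [13] from a hidden graph, a setup and erasures. The work [14] studies the need for such assumptions and gives erasure-free protocols for restricted tasks from fully homomorphic encryption. Erasure-free protocols with little communication also follow from a trusted setup and strong assumptions [15]. Almost-everywhere computation [16] uses a fixed sparse graph but gives up some honest parties. These works allow malicious parties and have no reliable server, so their models differ from ours.

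The closest work to our sampler is that of Applebaum and Pinkas [17]. They generate a shared random secret at constant cost per party, for a specially designed sharing scheme. With homomorphic encryption, this suggests another route to sums under algebraic assumptions. We need Reed–Solomon sharings, because running an arbitrary key agreement protocol requires multiplication. We know of no earlier aggregation protocol with subquadratic total cost that is proved secure against linearly many adaptive corruptions and dropouts, with visible traffic and without setup or erasure.

We use several known techniques: committees as virtual parties [18], computation on Shamir shares [19], packed or Lagrange coding [20], [21], degree reduction through one party [22], and routing within packed data [11], [23]. Decrypting inside a secure computation is the generic form of threshold cryptography. Our sampler follows the bivariate recursion of Ben-Sasson and Sudan [24], to which we add privacy and a repair step. Lemma 3 is a dual form of the Polishchuk–Spielman theorem [25] and is proved by their method. Bafna and Vyas [26] use the related notion of product expansion for private fault-tolerant circuits. The passage from static to adaptive perfect privacy is studied in [27]. To make our simulator efficient, we adapt the trapdoor idea of Feige, Lapidot and Shamir [28].

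## III. System Model

### A. Basic Federated Learning Model

User $i\in[N]$ holds a model $\mathbf x_i\in\mathbb Z_q^d$. The server is to output a set $\mathcal U$ of users and the aggregate
$$\mathbf z=\sum_{i\in\mathcal U}\mathbf x_i .$$
The security parameter is $\lambda$, and $N$, $d$ and $\log q$ are bounded by polynomials in $\lambda$. Communication proceeds in synchronous rounds, and the parties start with independent randomness.

As in [3], we consider two architectures. In the *centralized* architecture, users communicate only with the server. In the *decentralized* architecture, every two users also have an ideal private link. The adversary sees the endpoints, time and length of every message on these links.

### B. Secure Aggregation and Key Parameters

The adversary sees everything that the server sees. At any time, including after the protocol ends, it may *corrupt* a user and learn that user's input, past coins and received messages. It may also *drop* a user. A dropped user delivers an adversarially chosen subset of its messages in the current round and is silent afterwards. At most $T=\gamma N$ users are corrupted and at most $pN$ are dropped, and the two sets may overlap. Unless stated otherwise, adversaries are nonuniform and run in polynomial time.

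1. *Robustness guarantee.* Except with negligible probability, $\mathbf z$ is correct and $\mathcal U$ contains every user who has not dropped.

2. *Privacy guarantee.* For input tuples $\mathbf x,\mathbf x'$, call a run *admissible* if they agree on all corrupted users and have the same sum over $\mathcal U$. A protocol is *private* if, for all $\mathbf x,\mathbf x'$ and every adversary, the probability that the run is admissible and the adversary outputs 1 differs negligibly between the two tuples. It is *simulatable* if an efficient simulator can reproduce the adversary's view, up to computational indistinguishability, while learning only the input of each user when that user is corrupted and the single sum $\mathbf z$. A simulatable protocol is private.

3. *Aggregation overhead.* We count computation and communication in bit operations. We also count *links*, meaning pairs of users who exchange a message directly.

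### C. Cryptographic Primitives

A *key agreement* protocol lets two parties agree on a bit, except with negligible probability, that is pseudorandom given their transcript.

For simulatability, we use two primitives that are universally composable [29] against adaptive honest-but-curious adversaries without erasure. *Non-committing encryption* realizes a private link over a public authenticated one [30]. *Adaptive oblivious transfer* realizes the ideal operation in which a receiver obtains one of two strings of its choice and the sender learns nothing. Both exist without setup under the decisional Diffie–Hellman (DDH) assumption [31], [32].

## IV. The Vault-Aggregate Protocol

Let $n$ be the power of two with $N\le n<2N$, and let $K=n/8$. The group size $k=(\log N)^{O(1)}$ is fixed in Appendix C. Let $\mathbb F$ be the smallest field of characteristic two with at least $\max(2n,k+1)$ elements. For $J\subseteq\mathbb F$, write $Z_J(X)=\prod_{\alpha\in J}(X-\alpha)$.

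### A. Multi-group storage

Identify $N'=\lfloor\sqrt N\rfloor^2$ of the users with the vertices of the Margulis–Gabber–Galil graph. This graph is 8-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [33]. Each vertex defines a *group* of $k=8^j$ *seats*, one for each walk of length $j$ from that vertex. A seat is held by the user at the end of the walk.

Put $\eta=(1-2\gamma-p)/4$, or $\eta=(1-\gamma-p)/4$ if oblivious transfer is available. Let $\tau=\lfloor(\gamma+\eta)k\rfloor$.

A *cell* is an element of $\mathbb F$ that is Shamir-shared with degree $\tau$ in one group, its *home*. There are three kinds:

- a *random* cell;
- an *affine* function of a bounded number of earlier cells, with coefficients announced by the server;
- the *product* of two earlier cells with the same home as itself.

To *deal* a value, a seat sends a fresh degree-$\tau$ sharing of it to the home group and reports to the server in the next round. The server tells the home group who reported. A cell is created as follows.

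1. Every home seat deals zero, or a uniform value if the cell is random. At least $\tau+1$ reports are required.
2. For an affine cell, the seats holding each operand deal their shares, and $\tau+1$ reports are required per operand. For a product, each home seat deals the product of its two shares, and $2\tau+1$ reports are required.
3. Each home seat adds the reported dealings of Step 1 to the appropriate Lagrange combination of those of Step 2, and adds the announced constant, if any.
4. If the cell is to be *opened*, the seats send their shares to the server, and $\tau+1$ shares are required.

With oblivious transfer, a product needs only $\tau+1$ live seats. The server announces the live seats, and they scale their shares into additive shares. Each cross term $vv'$ is split additively as in [34]: for each element $\theta$ of an $\mathbb F_2$-basis of $\mathbb F$, the holder of $v$ offers $(\rho,\rho+v\theta)$ with a fresh uniform $\rho$, and the holder of $v'$ selects by its $\theta$-coordinate. Each seat then deals its additive share of the product. If a seat drops before reporting, the attempt is repeated with fresh coins. At most $k$ attempts are needed.

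A cell *fails* if a required count is not met. The server may also *discard* a cell, on the basis of earlier losses alone. A cell is *lost* if it fails, is discarded, or has a lost operand; in the last two cases the steps above are skipped. All other cells are *intact*.

A *schedule* fixes the corruptions, the dropouts with their partial deliveries, and the server's external inputs. Given a schedule, a group is *bad* if more than $\tau$ of its seats are ever corrupted or more than $(p+\eta)k$ ever drop. A cell is *affected* if its home, or the home of one of its operands, is bad. It is *exposed* if it is affected or is an operand of an affected cell.

**Lemma 1.** *Fix a schedule. Only affected cells fail, the set of lost cells is fixed, and the intact random cells are independent and uniform. Conditioned on their values, the distribution of the adversary's view depends only on the values of the intact cells that are exposed or opened.*

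*Proof:* See Appendix A.

### B. Sampling a random polynomial

Call $S\subseteq\mathbb F$ *regular* if $|S|\le|\mathbb F|/2$ and $S$ is a union of at most 32 cosets of an $\mathbb F_2$-subspace.

A *$\kappa$-sampler* for $(S,D)$ is a program of at most $\kappa|S|$ random and affine cells, with one output cell for each $\alpha\in S$. Its wiring is fixed, and its fan-in and fan-out are bounded by an absolute constant. For each pattern of failures, all its values are linear in the random cells. We require that for every set $\Lambda$ of cells there be a set $J\subseteq S$, with $|J|\le\kappa|\Lambda|$, such that the following hold whenever all failures lie in $\Lambda$.

- **(S1)** The lost outputs lie in $J$. The intact outputs are evaluations of a polynomial $f$ of degree less than $D$, which depends linearly on the intact random cells.
- **(S2)** For every polynomial $\Delta$ of degree less than $D$ that vanishes on $J$, some translation of the intact random cells adds $\Delta$ to $f$ and changes no intact cell that is opened or lies in $\Lambda$.

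We call $J$ the *damage set*. Informally, reading and destroying the cells of $\Lambda$ does no more harm than reading and destroying the values of $f$ on $J$.

**Lemma 2.** *For every regular $S$ and $1\le D\le|S|$, there is a $\kappa$-sampler for $(S,D)$ with $\kappa=\mathrm{polylog}\,|S|$. The server performs $|S|\,\mathrm{polylog}\,|S|$ field operations.*

*Proof:* See Appendix B.

The core of the sampler is the following *grid step*, used when $|S|\ge2^{13}$. By shrinking the subspace if necessary, write $S$ as a union of $t$ cosets of a subspace $U$, with $16\le t\le32$. Write $|U|=mm'$, where $m\le m'\le2m$ are powers of two. Then $m'\ge16$.

Choose a subspace $U_0\subseteq U$ of size $m$, and let $L=Z_{U_0}$. The map $L$ is $\mathbb F_2$-linear with kernel $U_0$. Hence $B=L(S)$ is a union of $t$ cosets $B_1,\dots,B_t$ of size $m'$, and $S$ is partitioned into the fibers $S_y=L^{-1}(y)$, $y\in B$, each of size $m$. Let $A$ be a union of 16 cosets $A_1,\dots,A_{16}$ of $U_0$ that lie *outside* $S$. Set
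$$a=13m,\qquad b=(t-3)m',\qquad D^*=a+m(b-1).\tag{1}$$

1. *Sample.* For each row $y\in B$, recursively sample $R_y$ of degree less than $a$ on $A\cup S_y$. For each column $x\in A$, recursively sample $C_x$ of degree less than $b$ on $B$.

2. *Compare.* Open $R_y(x)-C_x(y)$ for all $(x,y)\in A\times B$. Let $\Omega$ be the set of points where this cell is lost.

3. *Repair.* For each row $y$ and each $i\le16$, let $\Omega_{y,i}=\{x\in A_i:(x,y)\in\Omega\}$. Recursively sample $M_{y,i}$ of degree less than $a$ on $A\setminus A_i$, and open
$$R_y+Z_{\Omega_{y,i}}M_{y,i}\tag{2}$$
at the $15m$ points of $A\setminus A_i$. Call the row *repaired* if, for every $i$, at most $m$ of these cells are lost. Since (2) has degree less than $14m$, the server then interpolates it and learns $R_y$ on $\Omega_{y,i}$. Treat the columns in the same way, using the cosets $B_j$ and masks of degree less than $b$, and allowing $m'$ losses.

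4. *Correct.* The server now knows $R_y(x)-C_x(y)$ for every repaired row and repaired column. If fewer than $a$ columns are repaired, it discards all outputs. Otherwise, let $A^*$ consist of the first $a$ repaired columns. For each repaired row, the server interpolates the polynomial $e_y$ of degree less than $a$ that equals $R_y(x)-C_x(y)$ on $A^*$. The output at $\alpha\in S_y$ is $R_y(\alpha)-e_y(\alpha)$. The outputs of the other rows are discarded.

The repair step turns lost values into disclosed values. It matters that $M_{y,i}$ is sampled only away from $A_i$: its value at a point of $\Omega_{y,i}$, together with (2), would disclose a derivative of $R_y$.

### C. Computing on Lagrange-coded registers

Now let $S$ be a subspace of size $n$. Let $H\subset S$ be a subspace of size $K$, and let $\mathcal P$ be a coset of $H$ outside $S$. The points of $\mathcal P$ are called *slots*. Let $\mathcal D$ consist of $0$ and a basis of $H$.

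The *ideal vault* is a trusted machine that runs a fixed sequence of the instructions below on registers in $\mathbb F^{\mathcal P}$. In the emulation, a register is a polynomial of degree less than $2K$, whose restriction to $\mathcal P$ is the register's *content*. Its value at $\alpha\in S$ is a cell in a fixed group $G(\alpha)$. Each group serves $O(1)$ positions.

| Instruction | Ideal effect | Emulation |
|---|---|---|
| Input | Store a vector given by the server | The server interpolates it and announces constant cells |
| Rand | Store a uniform vector | Run the sampler for $(S,2K)$ and copy its outputs |
| Add | Store $f+g$ | Add position by position |
| $\mathrm{Mul}_\delta$, $\delta\in\mathcal D$ | Store $s\mapsto f(s)g(s+\delta)$ | Open $\phi=f(X)g(X+\delta)+r+Z_{\mathcal P}r'$ and store $(\phi\bmod Z_{\mathcal P})-r$ |
| Output | Show $f$ to the server | Open $\phi=f+Z_{\mathcal P}r'$ |

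Here $r$ and $r'$ are fresh samples for $(S,2K)$ and $(S,3K)$. Thus $\deg\phi<4K$, and the server interpolates $\phi$ from its intact values. Outside the samplers, every cell for position $\alpha$ has home $G(\alpha)$; the value $g(\alpha+\delta)$ is first copied there. The cells of each of the two samplers are spread evenly over the groups, in the same way in every call.

One modification is made for the sake of the proof. The program begins by drawing Rand registers $\rho_1,\dots,\rho_\lambda$ and computing, slot by slot,
$$\beta=\prod_{j=1}^{\lambda}\bigl(1-\rho_j^{|\mathbb F|-1}\bigr).\tag{3}$$
To output $f$, it draws a Rand register $\xi$ and outputs $f+\beta\xi$. In each slot, $\beta$ is 1 if all the $\rho_j$ vanish there, and is 0 otherwise.

### D. Final aggregation and the overall protocol

Represent bits by $0,1\in\mathbb F$. Then Add and $\mathrm{Mul}_0$ are XOR and AND, and the trace of a Rand register consists of uniform bits. The vault can therefore run $K$ independent copies of a randomized Boolean circuit with $O(\log|\mathbb F|)$ instructions per gate.

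**Algorithm 1: Vault-Aggregate**

1. Divide the users into at most eight batches, and give each user one slot in its batch.
2. Each user sends $\mathbf x_i$ to the vault bit by bit, using either key agreement followed by a one-time pad, or non-committing encryption. The vault runs the receiver's algorithm in that user's slot, and the server relays messages by Input and Output. The vault multiplies each reply by a public bit stating that all earlier messages of that user have arrived.
3. The server inputs the indicator of the set $\mathcal U$ of users whose messages all arrived. The vault sets all other models to zero.
4. The vault adds the batches modulo $q$. Then, for each basis vector $\delta$ of $H$ in turn, it adds to its current result the copy shifted by $\delta$, again modulo $q$. Every slot now holds $\mathbf z$, which the vault outputs.

## V. Theoretical Guarantees of Vault-Aggregate

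Throughout, $\gamma$ and $p$ are constants and $N$ is sufficiently large.

**Theorem 1.** *In each setting below, Vault-Aggregate is robust and has the stated privacy guarantee against $\gamma N$ adaptive corruptions and $pN$ adaptive dropouts.*

| | Architecture | Range | Assumption | Guarantee |
|---|---|---|---|---|
| 1) | decentralized | $2\gamma+p<1$ | key agreement | private |
| 2) | centralized | $2\gamma+p<1$ | non-committing encryption | simulatable |
| 3) | centralized | $\gamma+p<1$ | non-committing encryption and adaptive oblivious transfer (for example, DDH) | simulatable |

*The overhead of each user is*
$$d\cdot(\log N)^{O(1)}\cdot\mathrm{poly}(\lambda,\log q),$$
*where the polynomial depends only on the primitives. The overhead of the server is $N$ times this bound. Each user has $(\log N)^{O(1)}$ partners, who are fixed in advance.*

*Remark 1.* Setting 3) covers the whole robustness–privacy trade-off described in [3, Remark 1], including $\gamma$ and $p$ both arbitrarily close to $1/2$.

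*Proof:* See Appendix D.

Turbo-Aggregate is information-theoretically secure when private links are given. Against adaptive adversaries, no subquadratic protocol can have this property.

**Theorem 2 (Converse).** *Let $T\le N-2$, and suppose no user drops. If an efficient decentralized protocol is correct, is private against $T$ adaptive corruptions, and always uses fewer than $N(T+1)/2$ links, then key agreement exists. No such protocol is private against unbounded adversaries.*

*Proof:* See Appendix E.

For $T\ge1$ the threshold is exact: pairwise masks on a $(T+1)$-connected graph with $\lceil N(T+1)/2\rceil$ edges give perfect privacy without dropouts. Theorems 1 and 2 together give a characterization.

**Corollary 1.** *Let $\gamma>0$ and $2\gamma+p<1$. Efficient, robust and adaptively private aggregation with $o(N^2)$ links is possible in the decentralized architecture if and only if key agreement exists. When it is possible, $N(\log N)^{O(1)}$ links suffice.*

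### A. Generalized Vault-Aggregate

The emulation of the vault is information-theoretic, and it applies to every program.

**Theorem 3.** *Consider the decentralized architecture. Suppose that $2\gamma+p<1$, or that $\gamma+p<1$ and ideal oblivious transfer is available. A vault program with $I$ instructions is emulated with overhead $(I+\lambda)(\log N)^{O(1)}$ per user, and $N$ times that at the server. There is a polynomial-time simulator that sees only the inputs and outputs of the ideal vault and does not rewind. It reproduces the view, jointly with the outputs, to within statistical distance $N2^{-\lambda}$. This holds against every adaptive adversary, even an unbounded one that also chooses the server's inputs.*

*Proof:* See Appendix C.

**Theorem 4.** *Theorem 1 remains true when the sum is replaced by any function computed by a layered Boolean circuit of depth $\ell$ and width $wN$, with fan-in and fan-out two. Here each user supplies at most $w$ bits, and the inputs of users outside $\mathcal U$ are marked as absent. The overhead of each user is $w(\ell+\mathrm{poly}(\lambda))(\log wN)^{O(1)}$. In settings 2) and 3), the circuit may be randomized.*

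*Proof:* See Appendix D.

For example, coordinatewise medians and trimmed means have sorting circuits of polylogarithmic depth. These rules, which are used against poisoned local datasets, therefore also have nearly linear overhead.

## VI. Conclusion

Nearly linear secure aggregation does not require the adversary to choose its victims in advance, nor does it require hiding the communication pattern. A fixed public network suffices. When $2\gamma+p<1$, key agreement is exactly the assumption that is needed.

Three questions remain. We do not know whether oblivious transfer is necessary when $2\gamma+p\ge1$. Our repair step relies on the server knowing which cells are lost, so parties who send false messages would require a new idea. Finally, a practical protocol would need far fewer rounds and a much smaller cost per model coordinate.

## Appendix

### A. Proof of Lemma 1

A group that is not bad always has at least $(1-p-\eta)k$ live seats. By the choice of $\eta$, this exceeds $2\tau$, or exceeds $\tau$ in the version with oblivious transfer. So only affected cells fail. Reports depend only on the schedule, and hence so do losses. An intact random cell is a nonempty sum of fresh uniform values.

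Condition on the values of the intact random cells. The coins used for different cells remain independent. Cell by cell, we generate the view together with the full sharing polynomial of every intact cell that is exposed or opened. We use only the values of those cells. The server's coefficients are determined by the earlier view.

If the new cell is affected, its operands are exposed, so their sharing polynomials have already been generated. We run the creation procedure on them. For an intact random cell, we condition this run on the cell's value.

If the new cell is not affected, its home has at most $\tau$ corrupted seats. Condition on the entire earlier execution. The corrupted seats' fresh coins are uniform. Their shares from each honest dealer are uniform and independent, whatever value is dealt. So are the strings they receive by oblivious transfer from honest seats, including in abandoned attempts. We can therefore generate this part of the view directly.

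At least one honest dealer reports in Step 1. For a random cell, this shows that conditioning on its value does not disturb the distributions just described. For any cell, it makes the new sharing polynomial uniform subject to the cell's value and the corrupted seats' shares. We sample this polynomial if the cell is exposed or opened. ∎

### B. Proof of Lemma 2

In this appendix, $S$ is any regular set and $n=|S|$. A polynomial has *bidegree below* $(a,b)$ if its degree in $X$ is less than $a$ and its degree in $Y$ is less than $b$.

**Lemma 3.** *Let $|A|=16m$ and $|B|\ge16m'$. Suppose $\Gamma'\subseteq A\times B$ has at most $mm'$ points, with at most $m$ in each row $A\times\{y\}$ and at most $m'$ in each column $\{x\}\times B$. Then every function on $\Gamma'$ is the restriction of a polynomial of bidegree below $(|A|-5m,\ |B|-5m')$.*

*Proof.* It suffices to show that the dual of this tensor code has no nonzero word supported on $\Gamma'$. The dual of a Reed–Solomon code is a Reed–Solomon code with nonzero coordinate multipliers. After dividing by these multipliers, a dual word has the form $u_y(x)-v_x(y)$, where $\deg u_y<5m$ and $\deg v_x<5m'$. Suppose that it vanishes outside $\Gamma'$.

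Since $(m+1)(m'+1)>|\Gamma'|$, some nonzero $E$ with $\deg_XE\le m$ and $\deg_YE\le m'$ vanishes on $\Gamma'$. The array $E(x,y)u_y(x)=E(x,y)v_x(y)$ has rows of degree less than $6m$ and columns of degree less than $6m'$. It is therefore given by a polynomial $P$ of bidegree below $(6m,6m')$, and
$$P(X,y)=E(X,y)u_y(X),\qquad P(x,Y)=E(x,Y)v_x(Y)$$
for all $y\in B$ and $x\in A$. Write $P/E=P_1/E_1$ in lowest terms, and put $i=\deg_XE_1$ and $j=\deg_YE_1$.

Call $y\in B$ *ordinary* if the leading coefficient of $E$ in $X$ does not vanish at $y$. All but at most $m'$ rows are ordinary. For an ordinary $y$, the polynomial $E_1(X,y)$ has degree $i$, and $P_1(X,y)=E_1(X,y)u_y(X)$. Define ordinary columns symmetrically.

Suppose $i\ge1$. The resultant of $E_1$ and $P_1$ in $X$ is a nonzero polynomial in $Y$ of degree at most $6mj+6m'i$. At an ordinary $y$, every row of the Sylvester matrix represents a multiple of $E_1(X,y)$, so the matrix has corank at least $i$. Its determinant therefore vanishes there to order at least $i$. Hence
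$$15m'i\le6mj+6m'i .$$
This also holds trivially when $i=0$. By symmetry, $15mj\le6m'i+6mj$. Adding the two inequalities gives $i=j=0$, so we may take $E_1=1$.

Thus $v_x=P_1(x,\cdot)$ for ordinary $x$, and $u_y=P_1(\cdot,y)$ for ordinary $y$. For an arbitrary $y$, the polynomial $u_y-P_1(\cdot,y)$ vanishes at every ordinary $x$ with $(x,y)\notin\Gamma'$. There are at least $14m$ such points and its degree is less than $6m$, so it is zero. Likewise $v_x=P_1(x,\cdot)$ for all $x$. The dual word is zero. ∎

We now prove Lemma 2 by induction on $n$.

(Base case) If $n<2^{13}$, take $D$ random cells as coefficients and evaluate the polynomial with affine cells. Put $J=\varnothing$ if $\Lambda=\varnothing$, and $J=S$ otherwise. Here and below, (S2) is trivial when $J=S$, because then $\Delta=0$. We set $f=0$ when a lost coefficient or a discard removes all the outputs.

For the inductive step, suppose that all recursive calls of the grid step are $\kappa$-samplers, with $\kappa\ge1$. By (1), $D^*=(t-3)mm'+12m$. Since $n=tmm'$ and $m'\ge16$,
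$$\tfrac{13}{16}n\le D^*\le\tfrac{15}{16}n,\qquad 32m\le n/8.\tag{4}$$

(Correctness of the grid step) Let $Q^*$ be the polynomial of bidegree below $(a,b)$ with $Q^*(x,Y)=C_x(Y)$ for all $x\in A^*$. For a repaired row, $R_y-e_y$ and $Q^*(X,y)$ agree on $A^*$, so they are equal. The intact outputs are therefore values of
$$f(X)=Q^*(X,L(X)),$$
which has degree less than $D^*$.

(Damage set of the grid step) Given $\Lambda$, each recursive call has a damage set determined by its own part of $\Lambda$. *Mark* the point $(x,y)$ in any of the following cases:

- $x$ is in the damage set of a call for row $y$;
- $y$ is in the damage set of a call for column $x$;
- a cell created at $(x,y)$ in Steps 2–4, outside the recursive calls, lies in $\Lambda$.

The set $\Gamma$ of marked points has size at most $\kappa|\Lambda|$. Each marked point lies in $A\times B$ or has the form $(\alpha,L(\alpha))$ with $\alpha\in S$.

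If $|\Gamma|>mm'$, put $J=S$, so that $|J|\le32|\Gamma|$. Otherwise, call a row *heavy* if it has more than $m$ marked points, and call a column of $A$ heavy if it has more than $m'$. Let $Y_h$ and $X_h$ be the sets of heavy rows and heavy columns. Then $|Y_h|\le|\Gamma|/m\le m'$ and $|X_h|\le m$. Put
$$J=\{\alpha\in S:(\alpha,L(\alpha))\in\Gamma\}\ \cup\bigcup_{y\in Y_h}S_y ,$$
so that $|J|\le2|\Gamma|$.

Every lost opening of Steps 2 and 3 is at a marked point. So $\Omega\subseteq\Gamma$, and every row or column that is not heavy is repaired. In particular, at least $15m\ge a$ columns are repaired. All lost outputs thus lie in $J$, which proves (S1).

(Privacy of the grid step) We prove (S2) for those $\Delta$ that vanish on $J\cup A$. We first construct $Q$ of bidegree below $(a,b)$ with
$$Q(X,L(X))=\Delta,\qquad Q=0\ \text{ on }\Gamma.\tag{5}$$

Let $V(X,Y)=Z_{X_h}(X)Z_{Y_h}(Y)$. Since $A\cap S=\varnothing$, the roots of $V(X,L(X))$ are simple, and they lie in $J\cup A$. So $V(X,L(X))$ divides $\Delta$. The quotient has degree less than $a'+m(b'-1)$, where
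$$a'=a-|X_h|\ge12m,\qquad b'=b-|Y_h|\ge(t-4)m' .$$
The polynomials $X^iL^j$ with $i<a'$ and $j<b'$ attain every degree below that bound. The quotient therefore equals $Q_0(X,L(X))$ for some $Q_0$ of bidegree below $(a',b')$.

Let $\Gamma'$ be the set of marked points of $A\times B$ outside the heavy rows and columns. We have $L(x)\ne y$ throughout $A\times B$. By Lemma 3, some $W$ of bidegree below $(11m,(t-5)m')$ equals $-Q_0(x,y)/(L(x)-y)$ on $\Gamma'$. Put
$$Q=V\cdot\bigl(Q_0+(L(X)-Y)\,W\bigr).$$
This has bidegree below $(a,b)$ and satisfies $Q(X,L(X))=\Delta$. It vanishes on $\Gamma'$ and on the heavy rows and columns. It also vanishes at each marked point $(\alpha,L(\alpha))$, because $\Delta(\alpha)=0$. This proves (5).

Now use (S2) for the recursive calls to make the following changes:

- add $Q(X,y)$ to $R_y$, and add $Q(x,Y)$ to $C_x$;
- add $-Q(X,y)/Z_{\Omega_{y,i}}$ to $M_{y,i}$, and do the same for the column masks.

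The quotients are polynomials because $\Omega\subseteq\Gamma$. Each change vanishes on the damage set of its call, by (5). For the masks, this also uses the fact that $Z_{\Omega_{y,i}}$ has no root in $A\setminus A_i$.

The openings of Steps 2 and 3 are unchanged, and hence so is every $e_y$. The polynomial $Q^*$ increases by $Q$, so $f$ increases by $\Delta$. An output cell in $\Lambda$ lies at a point of $J$, so it is unchanged. This proves the restricted form of (S2).

The remaining three constructions each combine a bounded number of programs on $S$, position by position. In each, let $J$ be the union of their damage sets and the positions of the new cells in $\Lambda$. If this set has more than $n/32$ points, replace it by $S$. We may thus assume $|J|\le n/32$ when checking (S2). Every change made below vanishes on $J$, so the new cells in $\Lambda$ are unchanged.

(Removing the restriction) Run the grid step twice, with disjoint sets $A$ and $A'$, and output $f_1+f_2$. There is room for both sets by (4). Given $\Delta=Z_Jh$, choose $h_2$ of degree less than $32m$ that equals $h$ on $A$ and vanishes on $A'$. Add $Z_J(h-h_2)$ to $f_1$, and add $Z_Jh_2$ to $f_2$. By (4), both changes have degree less than $D^*$. They vanish on $J\cup A$ and $J\cup A'$, respectively. This gives an $O(\kappa)$-sampler for $(S,D^*)$.

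(Raising the degree) For $D^*<D\le n$, put $s=D-D^*\le3n/16$. Output $f_1+X^sf_2$, where $f_1,f_2$ are samples for $(S,D^*)$. Given $\Delta$, write $\Delta=Z_J(h_1+X^sh_2)$ with $\deg h_1<s$. Both $Z_Jh_1$ and $Z_Jh_2$ have degree less than $D^*$. Add them to $f_1$ and $f_2$.

(Lowering the degree) For $D<D^*$, choose integers $0=s_0<\dots<s_c=D^*-D$ with gaps at most $n/32$ and $c\le64$. Take samples $f_0,\dots,f_c$ for $(S,D^*)$, and open
$$g_i=X^{s_i-s_{i-1}}f_{i-1}-f_i,\qquad 1\le i\le c,$$
on $S$. If some $g_i$ loses more than $n/32$ values, discard all outputs; in this case $J=S$. Otherwise, since $\deg g_i<31n/32$, the server interpolates every $g_i$ and computes
$$\sum_iX^{s_c-s_i}g_i=X^{s_c}f_0-f_c .$$
Since $\deg f_c<D^*$, this determines the part $e$ of $f_0$ in degrees at least $D$. The output is $f_0-e$. For (S2), add $X^{s_i}\Delta$ to each $f_i$. This changes no $g_i$.

(Overhead) All recursive domains are regular and have at most $8\sqrt n$ points. Their sizes add up to $O(n)$. Each construction creates fresh output cells and uses the outputs of its calls a bounded number of times, so fan-out stays bounded. Hence, for an absolute constant $C$,
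$$\kappa(n)\le C\,\kappa(8\sqrt n).$$
The recursion has depth $O(\log\log n)$, so $\kappa(n)=(\log n)^{O(1)}$. Outside the recursive calls, the server performs $n\,\mathrm{polylog}\,n$ operations by fast interpolation and multipoint evaluation [35]. The same recursion bounds its total work. ∎

### C. Proof of Theorem 3

(Choice of the group size) Let $\mu=(5\sqrt2/8)^j$. Consider a set of users that has density $\sigma$ among the $N'$ vertices and holds a fraction $\sigma_G$ of the seats of group $G$. The eigenvalue bound gives $\sum_G(\sigma_G-\sigma)^2\le\mu^2N'$. For large $N$, the corrupted and dropped sets have densities at most $\gamma+\eta/2$ and $p+\eta/2$. So under every schedule, the number of bad groups is
$$\nu\le8\mu^2N'/\eta^2 .$$

Fix a schedule. For each of the two samplers, let $\Lambda$ consist of its affected cells and their operands. This set is the same in every call. It has size $O(\kappa\nu)$, because each group is home to $O(\kappa)$ cells and the fan-in and fan-out are bounded.

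Let $J_0$ be the union of the following sets of positions:

- the two resulting damage sets;
- all $\alpha$ such that $G(\alpha+\delta)$ is bad for some $\delta\in\mathcal D$;
- all $\alpha$ at which a sampler output has a bad home.

Put $J_1=J_0+\mathcal D$. Then $|J_1|=O(\kappa^2\nu\log^2n)$. By Lemma 2, we can fix $j=O(\log\log N)$ so that
$$|J_1|\le K\tag{6}$$
under every schedule. This gives $k=(\log N)^{O(1)}$.

Outside the samplers, every affected cell lies at a position in $J_0$. Each of its operands lies at the same position, or is a register cell at a position in $J_1$.

(Robustness guarantee) By induction and (S1), register cells are lost only in $J_0$, and values of $\phi$ are lost only in $J_1$. In particular, the result of $\mathrm{Mul}_\delta$ has only $r$ as an operand, so losses do not spread. At least $7K$ values of $\phi$ are intact, and the server recovers it. Every instruction therefore has its ideal effect on the contents.

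(Privacy for a fixed schedule) Let $\omega$ list the contents of all Rand registers. Suppose $\omega$ and $\omega'$ give the same outputs. We transform an assignment of the random cells with contents $\omega$ into one with contents $\omega'$, one instruction at a time. We maintain the invariant that each register changes by a polynomial vanishing on $J_1$.

- *Input and Add* preserve the invariant.
- *Rand.* By (6), some $\Delta$ of degree less than $2K$ vanishes on $J_1$ and makes the required change on $\mathcal P$. Apply (S2).
- *$\mathrm{Mul}_\delta$.* The product $f(X)g(X+\delta)$ has changed by a polynomial $\Theta$ of degree less than $4K$ that vanishes on $J_0$. Choose $\Delta$ of degree less than $2K$ that vanishes on $J_1$ and equals $-\Theta$ on $\mathcal P$. By (S2), add $\Delta$ to $r$, and add $-(\Theta+\Delta)/Z_{\mathcal P}$ to $r'$. The latter is a polynomial of degree less than $3K$ that vanishes on $J_0$. Then $\phi$ is unchanged, and the new register changes by $-\Delta$.
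- *Output.* The change $\Theta$ in $f$ vanishes on $\mathcal P$, because the outputs agree. Add $-\Theta/Z_{\mathcal P}$ to $r'$.

No exposed or opened cell changes. The random cells of each instruction are translated by an amount that depends only on $\omega$, $\omega'$ and earlier instructions. The map is therefore injective, and there is a similar injection in the other direction. By Lemma 1, for every view $v$,
$$\Pr[v,\omega]=c(v)\cdot\mathbf 1[\omega\text{ gives the outputs in }v],\tag{7}$$
where $c(v)$ does not depend on $\omega$. The same holds for every initial segment of the program.

(Adaptive adversaries) We may assume that the adversary is deterministic. A view $v$ then determines a schedule. A choice of the users' coins produces $v$ against the adversary exactly when it produces $v$ under that fixed schedule. Hence (7) also holds for adaptive adversaries.

(Efficient simulation) The simulator runs the whole protocol internally. We first show that, at the end of a Rand instruction, it can set the new content to any chosen vector without changing the view.

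Fix the schedule so far. Rand contains no products, so its content and its part of the view are linear functions of the coins tossed during that instruction. By (7), the content is uniform given the view. The kernel of the view map therefore maps onto $\mathbb F^{\mathcal P}$. Gaussian elimination gives a linear right inverse that depends only on the schedule. The simulator adds the corresponding kernel vector to the coins, and continues from the modified state.

Suppose that the $e$-th content is chosen in this way with probability $\pi_e(\omega_e)$, which may depend on earlier contents, inputs and outputs. For a given target content, the modification is $|\mathbb F|^K$-to-one and preserves the view. The probability of each complete coin sequence is therefore multiplied by $\prod_e|\mathbb F|^K\pi_e(\omega_e)$. If there are $I_0$ Rand instructions, (7) gives
$$\Pr\nolimits_\pi[v]=c(v)\,|\mathbb F|^{KI_0}\sum_{\omega\text{ giving the outputs in }v}\ \prod_e\pi_e(\omega_e).\tag{8}$$
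The sum is the probability that the program, given the inputs in $v$ and contents chosen by $\pi$, produces the outputs in $v$. Compare the following two rules.

- Rule $\pi^0$ chooses all contents uniformly, conditioned on $\beta=0$ in every slot.
- Rule $\pi^1$ sets every $\rho_j$ in (3) to zero, so that $\beta=1$. It chooses each $\xi$ so that $f+\xi$ equals the next output of the ideal vault. All other contents are uniform.

Under both rules, the outputs have exactly the distribution of the ideal vault's outputs. By (8), the two rules give the same distribution of views. Rule $\pi^0$ gives the real execution conditioned on an event of probability at least $1-K|\mathbb F|^{-\lambda}$. Rule $\pi^1$ needs only the ideal vault's inputs and outputs, and it is our simulator.

(Aggregation overhead) In one instruction, each group handles polylogarithmically many cells, each at cost $\mathrm{poly}(k,\log|\mathbb F|)$. Each user holds at most $k$ seats. The server's work is $N(\log N)^{O(1)}$ by Lemma 2 and [35]. All instructions draw on the same wiring, so each user has polylogarithmically many partners in total. Computing (3) takes $O(\lambda\log|\mathbb F|)$ instructions. ∎

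### D. Proofs of Theorems 1 and 4

(Aggregation overhead and robustness) Algorithm 1 uses $d\cdot\mathrm{poly}(\lambda,\log q)\cdot O(\log N)$ instructions, so Theorem 3 gives the stated overhead. In the centralized architecture, we realize each private link by non-committing encryption through the server. In setting 3), we also realize each oblivious transfer. These replacements multiply the overhead by $\mathrm{poly}(\lambda)$. Robustness follows from Theorem 3 and the correctness of the primitives.

(Privacy in setting 1) By Theorem 3, we may replace the emulation by the ideal vault and its efficient simulator. By the correctness of key agreement, we may also compute the final output directly from the inputs.

Fix $\mathbf x,\mathbf x'$, and let $\mathcal I=\{i:\mathbf x_i\ne\mathbf x'_i\}$. A run that corrupts a user in $\mathcal I$ is inadmissible, so we stop such a run with output 0. For users in $\mathcal I$, the experiment now uses only the transcripts and keys of their key agreement sessions. A dropout merely truncates a transcript. Since $\mathcal I$ is fixed in advance, a hybrid argument replaces these keys by independent uniform bits.

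The experiments for $\mathbf x$ and $\mathbf x'$ are now identically distributed until $\mathcal U$ is fixed. If the two sums over $\mathcal U$ differ, the run is inadmissible in both. Otherwise they remain identical to the end.

(Privacy in settings 2 and 3) By the composition theorem [29], we may treat the links and oblivious transfers between users as ideal. A dropout during one of these subprotocols is an undelivered message. By Theorem 3, we may then treat the vault as ideal. A second use of composition replaces the non-committing encryption between each user and the vault by an ideal private link. The remaining view consists of the traffic pattern, the inputs of corrupted users, and $\mathbf z$. The simulator has all of these.

(General circuits) Only Step 4 of Algorithm 1 changes. Store one layer of the circuit in $O(w)$ registers. To form the next layer, duplicate these registers, permute the bits into the required order, and apply the gates, selecting gate types with public masks.

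A Beneš network performs any permutation in $O(\log wN)$ stages. Each stage conditionally exchanges entries whose indices differ in one fixed bit [11], [23]. If that bit selects a register, the stage uses only slotwise operations. If it selects a slot, the stage also uses $\mathrm{Mul}_\delta$ for one basis vector $\delta$. Each layer thus takes $O(w\log wN)$ instructions. A final public mask clears everything except the output wires. The privacy proofs above apply with this function in place of the sum. ∎

### E. Proof of Theorem 2

We construct a key agreement protocol. Alice and Bob publicly choose distinct users $i,j$ uniformly at random. Alice plays user $i$, and Bob plays the server and all other users. All inputs are uniform and independent. The messages sent and received by user $i$ are exchanged in the clear. Bob learns the sum, and so he learns $\mathbf x_i$.

Call the run *good* if user $i$ has at most $T$ partners and $j$ is not among them. This can be read from the public transcript. Every execution has fewer than $N(T+1)/2$ links, so some user has at most $T\le N-2$ partners. The execution is independent of $(i,j)$, and hence a run is good with probability at least $N^{-2}$.

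Alice and Bob perform $\lambda N^2$ independent runs and take the first good one, which exists except with probability $e^{-\lambda}$. Alice chooses a uniform key bit $b$ and sends $\mathbf x_i+(b,0,\dots,0)$. Bob recovers $b$.

For secrecy, it suffices to show that in a good run $\mathbf x_i$ is pseudorandom given the transcript. Let $\mathbf x'$ be obtained from $\mathbf x$ by adding a uniform vector to $\mathbf x_i$ and subtracting it from $\mathbf x_j$. Given an eavesdropper, consider the following adversary, which has $i$, $j$ and $\mathbf x_i$ as advice. It waits until the protocol ends, and outputs 0 if the run is not good. Otherwise it corrupts the partners of user $i$. Together with the server's view, this gives it the whole transcript of user $i$. It runs the eavesdropper on this transcript and $\mathbf x_i$.

This adversary corrupts at most $T$ users, and neither $i$ nor $j$ is among them. Its runs are therefore admissible, except with the negligible probability that $\mathcal U\ne[N]$. By privacy, its acceptance probabilities under $\mathbf x$ and $\mathbf x'$ differ negligibly. Under $\mathbf x$, the eavesdropper receives a transcript and the true input of user $i$. Under $\mathbf x'$, it receives an identically distributed transcript and an independent uniform vector. Summing over the polynomially many possible indices of the first good run proves secrecy.

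If the aggregation protocol were private against unbounded adversaries, the same construction would give statistically secure key agreement from independent randomness over a public channel. This is impossible, because the two parties' views are independent given the transcript. ∎
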